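# On the role of the control cost and the boundary regularity in the regularization error of state constrained Neumann control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The virtual control regularization of a planar Neumann control problem is studied. The problem has control bounds and a Hölder continuous state bound on an inner Lipschitz subdomain, and a Slater condition is assumed. Krumbiegel and Rösch bounded the squared control error by $C\eta/\nu$, where $\nu$ is the control cost and $\eta$ measures the regularization. We examine how far the factor $1/\nu$ can be removed. On the unit disc, the worst squared error over a bounded set of data is at least $c\min\{\eta/\nu,\eta^{1/4}\}$ for small $\eta$. On every $C^{1,1}$ domain it is at most $C\eta^\gamma$, uniformly in $0\le\nu\le1$, with an absolute but unspecified $\gamma>0$. This boundary regularity is optimal. For every modulus of continuity weaker than the Lipschitz one, we construct a fixed problem, on a domain whose normal has that modulus, for which the controls converge in $L^2$ neither for $\nu=0$ nor uniformly in $\nu>0$. In both examples the virtual control is weighted no more strongly in the state equation than in the constraint.

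**Keywords:** optimal control, state constraints, boundary control, virtual control, lower bounds, vanishing control cost.

## 1. Problem formulation

The subject of this paper is the problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize}& J=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Gamma)}^2\\[2pt]
\text{subject to}&-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega',
\end{array}\right.
$$

together with its regularization by a virtual control $v$,

$$
(\mathrm P_\varepsilon)\quad\left\{\begin{array}{ll}
\text{minimize}& J_\varepsilon=J+\frac{\psi(\varepsilon)}2\|v\|_{L^2(\Omega)}^2\\[2pt]
\text{subject to}&-\Delta y+y=\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ on }\Gamma,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ in }\Omega'.
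\end{array}\right.
$$

Here $\Omega'\subset\subset\Omega\subset\mathbb R^2$ are bounded Lipschitz domains and $\Gamma=\partial\Omega$. The data are $y_d\in L^2(\Omega)$, $y_c\in C^{0,\alpha}(\overline{\Omega'})$ with $0<\alpha<1$, and numbers $u_a<u_b$ and $0\le\nu\le1$. The parameters satisfy $\psi,\xi>0$ and $\phi\ge0$. The following condition is imposed throughout.

**Assumption 1** Some control $\hat u$ with $u_a\le\hat u\le u_b$ has a state $\hat y\ge y_c+\tau$ in $\Omega'$, where $\tau>0$.

We write

$$
a=\frac{\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}},\qquad b=\frac{\phi(\varepsilon)}{\sqrt{\psi(\varepsilon)}},\qquad \eta=(a+b)^{\frac{2\alpha}{\alpha+2}},\tag{1}
$$

and suppose $a+b\le1$. For $\nu>0$ and $\Gamma\in C^{1,1}$, Krumbiegel and Rösch (2008, Corollary 2) showed that the solutions satisfy

$$
\nu\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2+\|\bar y-y_\varepsilon\|_{L^2(\Omega)}^2\le C\eta.\tag{2}
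$$

This says nothing about the control once $\nu\le\eta$. We ask whether the loss is real.

Related estimates have the same limitation, because they obtain the control error from strong convexity. For the virtual control concept we refer to Krumbiegel and Rösch (2009) and Krumbiegel, Meyer and Rösch (2010). For the Moreau–Yosida regularization, which is the case $\phi=0$, see Hintermüller and Hinze (2009) and Hintermüller, Schiela and Wollner (2014). The last paper also gives numerical evidence of sharpness at fixed $\nu$. Lorenz and Rösch (2010) point out the corresponding drawback of the Lavrentiev regularization, and remove it when the state constraint is inactive and a source condition holds.

For $\nu=0$, rates are usually derived from a source condition or from a bound on the measure of the set where the adjoint state is small; see Wachsmuth and Wachsmuth (2011) and Deckelnick and Hinze (2012). Domínguez Corella and Wachsmuth (2023) show that only bang-bang controls are stable under all small bounded linear perturbations. This does not decide our question, since the regularization is a very particular perturbation.

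We prove three results.

- **A lower bound (Theorem 2).** Let $\Omega$ be the unit disc, $\phi\le\xi$, and $\eta$ small. For suitable data from a fixed bounded set,
$$\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\ge c\min\{\eta/\nu,\ \eta^{1/4}\}.$$
Thus the control estimate in (2) is sharp jointly in $\eta$ and $\nu$ for $\nu\ge\eta^{3/4}$. An estimate that is uniform in $\nu$ can retain at most a quarter of its order.

- **A uniform estimate (Theorem 1).** If $\Gamma\in C^{1,1}$, then
$$\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\le C\min\{\eta/\nu,\ \eta^{\gamma}\}$$
with an absolute constant $\gamma>0$. Nothing is assumed about the active sets or the adjoint state.

- **Optimality of the class $C^{1,1}$ (Theorem 3).** If Lipschitz continuity of the normal is replaced by any weaker modulus of continuity, (2) remains true. However, for $\phi\le\xi$, convergence that is uniform in $\nu$ can fail altogether, even for fixed and very simple data.

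We do not determine the best value of $\gamma$. It is $1/4$ among problems for which the error has a bounded number of sign changes (Corollary 1).

Section 2 contains the optimality systems and a relation between the boundary values of the state and the adjoint state. The uniform estimate is derived in Section 3, and the examples are constructed in Section 4.

## 2. Optimality conditions and boundary regularity

Unless stated otherwise, constants depend only on $\Omega,\Omega',\alpha,u_a,u_b,\tau$ and on bounds for $\|y_d\|_{L^2}$ and $\|y_c\|_{C^{0,\alpha}}$. They never depend on $\nu,a,b$. The norm of $L^2(\Omega)$ is written $\|\cdot\|$.

### 2.1. Optimality systems

Rescaling $v$ turns $(\psi,\phi,\xi)$ into $(1,b,a)$, and we use this form from now on. Let $S_1u+S_2f$ be the solution of $-\Delta y+y=f$, $\partial_ny=u$. Both operators are injective, preserve positivity, and map $L^2$ continuously into $H^1(\Omega)\cap C(\bar\Omega)$. By transposition, $S_2$ maps measures on $\overline{\Omega'}$ continuously into $L^2(\Omega)$. For such measures, and for densities in $L^2(\Omega)$,

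$$
\int_\Gamma u\,S_2\sigma\,ds=\int S_1u\,d\sigma.\tag{3}
$$

Let $I_n$ denote the modified Bessel functions. Suppose that $g$ is radial about $x_0$ and supported in a closed disc in $\Omega$ with centre $x_0$. The mean value formula for $-\Delta+1$ gives

$$
S_2g=\Big(\int g\,I_0(|x-x_0|)\,dx\Big)S_2\delta_{x_0}\quad\text{outside that disc}.\tag{4}
$$

Both problems are strictly convex and uniquely solvable, also for $\nu=0$. By Assumption 1 (see Casas, 1993), a feasible pair $(\bar u,\bar y)$ solves (P) if and only if there is a measure $\bar\mu\ge0$, supported in $\{\bar y=y_c\}$, such that

$$
\bar p=S_2(\bar y-y_d-\bar\mu),\qquad(\bar p+\nu\bar u)(u-\bar u)\ge0\ \text{ a.e. on }\Gamma\quad\forall u\in[u_a,u_b].\tag{5}
$$

The operator $a+bS_2$ is invertible on $L^2(\Omega)$, so the mixed constraint has a multiplier in $L^2(\Omega')$. Hence a feasible triple solves $(\mathrm P_\varepsilon)$ if and only if there is $\mu_\varepsilon\ge0$, vanishing outside $\{x\in\Omega':y_\varepsilon+av_\varepsilon=y_c\}$, such that

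$$
\begin{gathered}
p_\varepsilon=S_2(y_\varepsilon-y_d-\mu_\varepsilon),\qquad v_\varepsilon=a\mu_\varepsilon-bp_\varepsilon,\\
(p_\varepsilon+\nu u_\varepsilon)(u-u_\varepsilon)\ge0\ \text{ a.e. on }\Gamma\quad\forall u\in[u_a,u_b].
\end{gathered}\tag{6}
$$

The first lemma is essentially (2). We include a proof because we need the boundary integral and the case $\nu=0$.

**Lemma 1** *Put $w=u_\varepsilon-\bar u$ and $z=(p_\varepsilon-\bar p)|_\Gamma$. The masses of $\bar\mu$ and $\mu_\varepsilon$ are at most $C$. Moreover, $wz\le-\nu w^2$ a.e., and*

$$
\int_\Gamma|wz|\,ds+\|y_\varepsilon-\bar y\|^2+\|v_\varepsilon\|^2\le C\eta.\tag{7}
$$

*Proof.* The solution of $(\mathrm P_\varepsilon)$ minimizes the Lagrangian subject to the control bounds. Comparison with $(\hat u,0)$ gives
$$J_\varepsilon(y_\varepsilon,u_\varepsilon,v_\varepsilon)+\tau\|\mu_\varepsilon\|_{L^1}\le J(\hat y,\hat u).$$
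The same argument bounds $\bar\mu$. Adding the inequalities in (5) and (6) gives $wz\le-\nu w^2$. Therefore, by (3),

$$
\int_\Gamma|wz|\,ds+\|S_1w\|^2=-b(S_2v_\varepsilon,S_1w)+(\mu_\varepsilon,S_1w)+\int(y_c-S_1u_\varepsilon)\,d\bar\mu.
$$

Where $\mu_\varepsilon>0$, we have $S_1w\le-(a+bS_2)v_\varepsilon$. Also $(a+bS_2)\mu_\varepsilon=v_\varepsilon+bS_2(y_\varepsilon-y_d)$ by (6). The first two terms on the right thus sum to at most $Cb\|v_\varepsilon\|-\|v_\varepsilon\|^2$.

The violation $d=(y_c-S_1u_\varepsilon)_+$ is bounded in $C^{0,\alpha}(\overline{\Omega'})$ by interior regularity, and $\|d\|_{L^2(\Omega')}\le(a+b)\|v_\varepsilon\|$. Lemma 4 of Krumbiegel and Rösch (2008) gives
$$\|d\|_{L^\infty(\Omega')}\le C\|d\|_{L^2(\Omega')}^{\alpha/(\alpha+1)}.$$
This step needs a cone condition, which is why we take $\Omega'$ Lipschitz. Young's inequality and $b^2\le\eta$ now yield (7). ■

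### 2.2. Regularity at the boundary

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, and $\langle n\rangle=1+|n|$. We denote the norm of $H^s(\mathbb T)$ by $\|\cdot\|_s$ and the Fourier multiplier $|n|$ by $\Lambda$. Primes denote derivatives in the angle $\theta$. Finally, $\mathcal A^s$ is the Banach algebra of functions with $\sum\langle n\rangle^s|\hat g(n)|<\infty$.

Near a component of $\Gamma$ we use a conformal map $\Phi$ of an annulus $R=\{r_0<|\zeta|<1\}$. It maps $\mathbb T$ onto that component and $\bar R$ into $\bar\Omega\setminus\overline{\Omega'}$. Functions are identified with their pullbacks. With $\rho=|\Phi'|^2$, the state equation becomes
$$-\Delta y+\rho y=\rho f\ \text{ in }R,\qquad\partial_ry=\rho^{1/2}u\ \text{ on }\mathbb T.$$

**Assumption 2** We have $\rho=|\zeta|^{-k}|\Psi|^2$ with $k\in\{0,4\}$. Here $\Psi$ is holomorphic in $\mathbb D$, continuous and zero-free in $\bar{\mathbb D}$, and $\Psi|_{\mathbb T}\in H^{4/5}$.

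For $\Gamma\in C^{1,1}$ this holds, and even $\Psi|_{\mathbb T}\in H^1$. To see this, map $\mathbb D$ onto the side of the boundary curve that contains $\Omega$, with $\Phi(0)=\infty$ if that side is unbounded. Put $\Psi=\Phi'$ in the bounded case and $\Psi=\zeta^2\Phi'$ otherwise. By the Kellogg–Warschawski theorem (Pommerenke, 1992, Chapter 3), $\Psi$ is zero-free on $\bar{\mathbb D}$ and Hölder continuous with every exponent below one. On $\mathbb T$, $\arg\Psi$ differs from the tangent angle by an affine function of $\theta$, so it is Lipschitz. Its conjugate function therefore belongs to $H^1(\mathbb T)$, and so does $\Psi$.

We will use the function $h_0=S_2\mathbf 1_{\Omega'}$ twice. Under Assumption 2, $\rho$ is Hölder continuous. Schauder theory, the strong maximum principle and Hopf's lemma then show that $h_0>0$ on $\bar R$.

**Lemma 2** *Let Assumption 2 hold. Let $q\in H^1(R)$ with $N:=\|q\|_{L^2(R)}+\|\Delta q\|_{L^2(R)}<\infty$. Then, on $\mathbb T$,*

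$$
\|q\|_{-1/2}+\|\partial_rq-\Lambda q\|_0\le CN.\tag{8}
$$

*Suppose also that $q|_{\mathbb T}\in H^{4/5}$, and that $p\in H^1(R)$ satisfies $-\Delta p=\rho q$ in $R$ and $\partial_rp=0$ on $\mathbb T$. Then*

$$
\|2p''+\rho q\|_1\le C\big(\|q\|_{4/5}+N+\|p\|_{L^2(R)}\big).\tag{9}
$$

*If in addition $\Psi|_{\mathbb T}\in\mathcal A^{1/2}$, then*

$$
\|2p''+\rho q\|_{1/2}\le C\big(\|q\|_0+N+\|p\|_{L^2(R)}\big).\tag{10}
$$

*Proof.* Let $\chi$ be a smooth radial cutoff that equals one near $\mathbb T$ and vanishes near $\{|\zeta|\le r_0\}$. Write $\chi q=Q+q_0$, where $Q$ is the harmonic extension of $q|_{\mathbb T}$. Interior regularity gives $\|\Delta(\chi q)\|_{L^2}\le CN$. Hence $\|q_0\|_{H^2(\mathbb D)}+\|Q\|_{L^2(\mathbb D)}\le CN$, which implies (8).

Put $F=-\Delta(\chi p)$. Green's formula with the test function $r^{|n|}e^{-in\theta}$ shows that the $n$-th Fourier coefficient of $-2p''$ is

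$$
2|n|\int_0^1\hat F(r,n)\,r^{|n|+1}\,dr.\tag{11}
$$

We split $F=F_0+|\Psi|^2q_1+|\Psi|^2Q$, where $q_1=|\zeta|^{-k}\chi q-Q$ and $F_0$ collects the terms with derivatives of $\chi$. The part $F_0$ is supported away from $\mathbb T$. It contributes at most $C(N+\|p\|_{L^2(R)})$ in every Sobolev norm.

Since $q_0=0$ on $\mathbb T$, the trace theorem for $\partial_rq_0$ yields
$$\|q_1(r,\cdot)\|_s\le C(1-r)(\|q\|_s+N),\qquad s\in\{0,\tfrac12\}.$$
Multiplication by $|\Psi(r,\cdot)|^2$ is bounded on these two spaces, uniformly in $r$. Moreover $|n|^{3/2}r^{|n|}\le C(1-r)^{-3/2}$, and $(1-r)^{-1/2}$ is integrable. Thus $|\Psi|^2q_1$ contributes at most $C(\|q\|_s+N)$ in $H^{s+1/2}$.

For the last part, (11) can be evaluated explicitly. The $n$-th coefficient of $\rho q$, minus this contribution, is

$$
\sum_{n_1+n_2+n_3=n}m\;\hat\Psi(n_1)\,\widehat{\overline\Psi}(n_2)\,\hat q(n_3),\qquad m=\frac{L-|n|+2}{L+|n|+2},\quad L=\sum_i|n_i|.
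$$

Let $n^*\ge n_*$ be the two largest of the numbers $|n_i|$. Then $L-|n|\le4n_*$, so $0\le m\le\min\{1,C\langle n_*\rangle/\langle n\rangle\}$. Consequently,

$$
\langle n\rangle m\le C\langle n^*\rangle^{4/5}\langle n_*\rangle^{1/5},\qquad\langle n\rangle^{1/2}m\le C\langle n_1\rangle^{1/2}\langle n_2\rangle^{1/2}.
$$

We apply Young's convolution inequality. The first bound and the embedding $H^{4/5}\subset\mathcal A^{1/5}$ give (9). The second bound gives (10). ■

## 3. An error estimate that is uniform in the control cost

By Lemma 2, $\Lambda^3z$ is essentially a positive multiple of $w$. By Lemma 1, $w$ and $z$ have opposite signs. We show that these two facts can replace strong convexity.

### 3.1. Auxiliary results

In this subsection all constants are absolute, and $z\in H^3(\mathbb T)$ and $w,f\in L^2(\mathbb T)$ are arbitrary real functions with
$$\Lambda^3z=w+f,\qquad wz\le0\ \text{ a.e.}$$
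The argument is modelled on the $W^{2,\epsilon}$ estimate of Lin (1986); see also Caffarelli and Cabré (1995). The operator $\Lambda^3$ is nonlocal and has no maximum principle. We use instead an energy estimate and an integral of Marcinkiewicz type (see Stein, 1970).

Extend the functions periodically to $\mathbb R$. Let $f^*$ be the Hardy–Littlewood maximal function of $f$, and put

$$
M(x,r)=\int_{\mathbb R}\frac{|z(x')|}{(r+|x-x'|)^4}\,dx'.
$$

The triangle inequality gives

$$
M(x_1,r_1)\le M(x_2,r_2)\qquad\text{if }r_1\ge r_2+|x_1-x_2|.\tag{12}
$$

A standard mollifier $\chi_r$ satisfies $|\Lambda^3\chi_r(x)|\le C(r+|x|)^{-4}$. Letting $r\to0$ in $\chi_r*\Lambda^3z$, we obtain

$$
|\Lambda^3z(x)|\le CM(x,0)\quad\text{for a.e. }x.\tag{13}
$$

**Lemma 3** *Let $M(x,r)\le\lambda$ and $f^*(x)\le\lambda$. Then, for $x_1,x_2\in[x-r,x+r]$,*

$$
|z(x_1)-z(x_2)|\le C\lambda r^{5/2}|x_1-x_2|^{1/2},\qquad\int_{x-r}^{x+r}|wz|\le C\lambda^2r^4.
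$$

*Proof.* The length of the period plays no role, so we may scale to $x=0$ and $r=\lambda=1$. Put $P(x)=(1+x^2)^2$ and $g=z/P\in H^3(\mathbb R)$. Then $\|g\|_{L^1}+\|f/P\|_{L^1}\le C$.

With the Hilbert transform $\mathcal H$ we have $\Lambda^3=-\partial^3\mathcal H$. For a test function $g$, the difference $P\mathcal Hg-\mathcal H(Pg)$ is a polynomial of degree at most three, whose cubic coefficient is $\frac1\pi\int g$. Hence

$$
\Lambda^3(Pg)=-(P\mathcal Hg)'''+\frac6\pi\int g.
$$

This identity extends to our $g$ by cutting off and mollifying $z$, because $\Lambda^3$ maps test functions into $L^1$.

Multiply it by $g/P=z/P^2$ and integrate. The quotients $P^{(j)}/P$ and their derivatives are bounded. After one integration by parts in the term containing $(\mathcal Hg)''$, we get

$$
\|\Lambda^{3/2}g\|_{L^2}^2+\int\frac{|wz|}{P^2}\le C\|g\|_{H^1}^2+C\|g\|_{L^1}^2+\|f/P\|_{L^1}\|g\|_{L^\infty}\le C\|g\|_{H^1}^2+C.
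$$

The Fourier transform of $g$ is bounded by $C$. Thus $\|g\|_{H^1}^2\le\kappa\|\Lambda^{3/2}g\|_{L^2}^2+C_\kappa$ for every $\kappa>0$. Taking $\kappa$ small bounds both $\|g\|_{H^1}$ and $\int|wz|/P^2$, and the assertions follow. ■

**Lemma 4** *There is an absolute constant $\gamma_0\in(0,1)$ such that, for all $\lambda>0$,*

$$
|\{\theta\in\mathbb T:|w(\theta)|>\lambda\}|\le C\left(\frac{\|f\|_{L^1(\mathbb T)}+\|z\|_{L^1(\mathbb T)}}{\lambda}\right)^{\gamma_0}.
$$

*Proof.* By homogeneity it suffices to treat the level $1$. We may assume that $\lambda_0:=(\|f\|_{L^1}+\|z\|_{L^1})^{1/2}$ is positive and small. The set $\{f^*>\lambda_0\}$ has measure at most $C\lambda_0$ per period. It remains to estimate
$$E=\{x\in[0,2\pi):|w(x)|>1,\ f^*(x)\le\lambda_0\}.$$

For a dyadic subinterval $I$ of $[0,2\pi)$ with centre $x_I$, put $M(I)=M(x_I,|I|)$. Passing to a child multiplies this quantity by at most $(5/2)^4<40$. Define the nondecreasing function
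$$\Theta(\lambda)=\sup\{|E\cap I|/|I|:M(I)\le\lambda\}.$$
We claim that there are absolute constants $B>1$ and $c,\lambda_1>0$ such that

$$
\Theta(\lambda)\le(1-c)\,\Theta(B\lambda)+C\lambda\qquad\text{for }\lambda_0\le\lambda\le\lambda_1.\tag{14}
$$

*Step 1: Stopping intervals.* Let $M(I)\le\lambda$ and $A=2\cdot6^5$. Let $\mathcal J$ be the family of maximal dyadic intervals $J\subset I$ with $M(J)>A\lambda$. They satisfy $M(J)\le40A\lambda$.

At a point $x\in I$ outside these intervals, (12) gives $M(x,0)\le A\lambda$. Since $z$ is continuous, this forces $z(x)=0$. By (13), almost no such point lies in $E$ if $\lambda_1$ is small.

Let $J,J'\in\mathcal J$, $x\in J$ and $x'\in J'$. The parent $\hat J$ of $J$ satisfies $M(\hat J)<M(J')$. By (12),
$$|J'|<2|J|+|x_{\hat J}-x_{J'}|\le3|J|+|x-x'|+|J'|/2.$$
Hence $|J'|+|x-x'|\le6(|J|+|x-x'|)$.

*Step 2: Averaging.* Let $U$ be the part of the middle half of $I$ that is covered by $\mathcal J$. If $|U|\le|I|/4$, then $|E\cap I|\le\frac34\Theta(40A\lambda)|I|$, which suffices. So assume $|U|>|I|/4$.

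For $x\in U$ and $x'\notin I$ we have $|I|+|x_I-x'|\le6|x-x'|$. Together with Step 1, this gives for $x\in U\cap J$

$$
\frac{A\lambda}6\le M(x,|J|)\le6^4\lambda+6^4\sum_{J'\in\mathcal J}\int_{J'}\frac{|z(x')|}{(|J'|+|x-x'|)^4}\,dx'.
$$

The sum is therefore at least $\lambda$. Integration over $U$ yields

$$
\frac{\lambda|I|}4\le\sum_{J\in\mathcal J}m_J|J|,\qquad m_J:=|J|^{-4}\int_J|z|\le6M(J)\le240A\lambda.
$$

Thus the intervals with $m_J\ge\lambda/8$ have total length at least $|I|/(1920A)$.

*Step 3: Gain on these intervals.* Suppose that $m_J\ge\lambda/8$ and that $J$ contains a point $x\in E$. Then $M(x,2|J|)\le40A\lambda$ and $f^*(x)\le\lambda$, so Lemma 3 applies. Its first inequality provides an absolute integer $k$ such that $|z|\ge\lambda|J|^3/16$ on one of the $2^k$ dyadic pieces of $J$ of equal length. Call this piece $J_0$. The second inequality gives
$$|E\cap J_0|\le\int_{J_0}|w|\le C\lambda|J|.$$
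On the other pieces $M\le B\lambda$, where $B=40^{k+1}A$. Consequently,
$$|E\cap J|\le\big((1-2^{-k})\Theta(B\lambda)+C\lambda\big)|J|.$$
This also holds if $E\cap J$ is empty. Using $|E\cap J|\le\Theta(B\lambda)|J|$ for the remaining intervals and summing, we obtain (14).

Finally, $M([0,2\pi))\le C\lambda_0^2\le\lambda_0$. Let $n$ be maximal with $B^n\le\lambda_0^{-1/2}$, and apply (14) $n$ times. This gives $|E|\le C((1-c)^n+\lambda_0^{1/2})$, which is bounded by a constant times a positive power of $\lambda_0$. ■

### 3.2. Error estimates

One difficulty remains. Lemma 1 shows only that $\mu_\varepsilon-\bar\mu$ is bounded, so we cannot treat its contribution to $z$ as small. We therefore apply Lemma 4 only where this contribution is flat.

**Theorem 1** *There is an absolute constant $\gamma>0$ with the following property. If $\Gamma\in C^{1,1}$ and Assumption 1 holds, then for all $0\le\nu\le1$*

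$$
\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\le C\min\{\eta/\nu,\ \eta^\gamma\}.
$$

*Proof.* Let $w,z$ be as in Lemma 1, which contains the first bound. Since $|w|\le u_b-u_a$, it suffices to estimate $\|w\|_{L^1}$ on each boundary component for small $\eta$. Put

$$
y=y_\varepsilon-\bar y,\quad Y=y|_{\mathbb T},\quad Z=(S_2y)|_{\mathbb T},\quad h=S_2(\mu_\varepsilon-\bar\mu),\quad G=h/h_0.
$$

Then $z=Z-h_0G$ on $\mathbb T$.

*Step 1: The state part.* By (7) and (8),

$$
\|Y\|_{-1/2}+\|\rho^{1/2}w-\Lambda Y\|_0\le C\eta^{1/2}.\tag{15}
$$

Hence $\|Y\|_1\le C$, and interpolation gives $\|Y\|_{4/5}\le C\eta^{1/15}$. By $H^2$-regularity, $\|Z\|_{3/2}\le C\eta^{1/2}$.

Apply (9) with $p=S_2y$ and $q=y-p$. Since $\rho\in H^1(\mathbb T)$, we get $Z\in H^3$ and $\|2Z''+\rho Y\|_1\le C\eta^{1/15}$. The inequality $\big||n+m|-|m|\big|\le|n|$ implies
$$\|\Lambda(\rho Y)-\rho\Lambda Y\|_0\le C\|\rho\|_1\|Y\|_{4/5}.$$
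Therefore

$$
\|Z\|_2+\|2\Lambda^3Z-\rho^{3/2}w\|_0\le C\eta^{1/15}.\tag{16}
$$

*Step 2: The multiplier part.* Both $h$ and $h_0$ solve $\Delta h=\rho h$ in $R$ with $\partial_rh=0$ on $\mathbb T$, and both are bounded in $L^2$. By Schauder theory they are bounded in $C^{2,1/2}$ near $\mathbb T$. Their quotient satisfies
$$\Delta G=-2\nabla\log h_0\cdot\nabla G,\qquad\partial_rG=0.$$
The right-hand side is bounded in $C^{1,1/2}$, so $\|G\|_{C^{3,1/2}(\mathbb T)}\le C$. Moreover, (9) with $p=h_0$ and $q=-h_0$ shows that $h_0|_{\mathbb T}\in H^3$.

Divide $\mathbb T$ into equal arcs $I$ whose length $r$ is comparable to $\eta^{1/75}$. Call $I$ *flat* if $|G|\le r^{13/4}$ on the concentric arc $3I$. If $T$ is the cubic Taylor polynomial of $G$ at the centre, then
$$|(G-T)^{(j)}|\le Cr^{7/2-j}\quad\text{on }3I,\qquad 0\le j\le3.$$

*Step 3: Arcs that are not flat.* Here $\sup_{3I}|T|\ge r^{13/4}/2$. The Remez inequality for cubics states that $|T|\le s\sup_{3I}|T|$ on at most a fraction $Cs^{1/3}$ of $3I$. Hence $|G|\le r^{7/2}$ on at most a fraction $Cr^{1/12}$ of $I$. On the rest of $I$ we have $|z|\ge cr^{7/2}$, because $|Z|\le Cr^5$. By (7), all these arcs together contribute at most $C(r^{1/12}+\eta r^{-7/2})$ to $\|w\|_{L^1}$.

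*Step 4: Flat arcs.* Equivalence of norms for cubics gives $|G^{(j)}|\le Cr^{13/4-j}$ on $3I$ for $j\le3$. Choose a smooth function $0\le\chi\le1$ that equals one on the flat arcs, vanishes outside their triples, and satisfies $|\chi^{(j)}|\le Cr^{-j}$ for $j\le4$. Then $\|\chi h_0G\|_3\le Cr^{1/4}$. Since $\big||n+m|^3-|m|^3\big|\le C\langle n\rangle^3\langle m\rangle^2$, we also have

$$
\|\Lambda^3(\chi Z)-\chi\Lambda^3Z\|_0\le C\|\chi\|_4\|Z\|_2\le Cr.
$$

Together with (16), this yields

$$
\Lambda^3(2\chi z)=\chi\rho^{3/2}w+f,\qquad\|f\|_0+\|\chi z\|_0\le Cr^{1/4}.
$$

The functions $2\chi z$ and $\chi\rho^{3/2}w$ have opposite signs, and the second is bounded. Integrating the estimate of Lemma 4 over $\lambda$ gives $\|\chi w\|_{L^1}\le Cr^{\gamma_0/4}$.

The assertion follows with $\gamma=\frac1{75}\min\{\gamma_0/4,1/12\}$. ■

**Corollary 1** *In the situation of Theorem 1, suppose that $\Gamma$ is the union of $N$ arcs on each of which $u_\varepsilon-\bar u$ does not change sign. Then*
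$$\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\le C\min\{\eta/\nu,\ N\eta^{1/4}\}.$$

*Proof.* By (15), the bounded function $\tilde w=\rho^{1/2}w$ satisfies $\|\tilde w\|_{-3/2}\le C\eta^{1/2}$. Let $m>0$ be the integral of $|\tilde w|$ over one arc. Take a cutoff $\chi$ supported in this arc and equal to one except within distance $cm$ of its ends, with $c$ small. Then $\|\chi\|_{3/2}^2\le\|\chi\|_1\|\chi\|_2\le Cm^{-2}$. Hence $m/2\le|\int\chi\tilde w|\le C\eta^{1/2}/m$, that is, $m\le C\eta^{1/4}$. ■

## 4. Examples

### 4.1. A lower bound on the unit disc

We prescribe the solutions of both problems and then determine the data. The regularization moves a fixed portion of a Dirac multiplier by a small distance, and the control bounds confine the reaction of the control to a short arc.

**Theorem 2** *Let $\Omega=\mathbb D$, $\Omega'=\{|x|<1/2\}$, $u_a=0$ and $u_b=1$. There are positive constants $c,C,\tau,\eta_0$, depending only on $\alpha$, with the following property. For all $0\le\nu\le1$ and $0\le b\le a$ with $0<\eta\le\eta_0$, there are data with $\|y_d\|_{L^\infty}+\|y_c\|_{C^{0,\alpha}}\le C$ that satisfy Assumption 1 and*

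$$
\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\ge c\min\{\eta/\nu,\ \eta^{1/4}\}.
$$

*The hypothesis of Corollary 1 holds for these data with $N=2$.*

*Proof.* We use a small constant $\kappa>0$, and $\eta$ is taken small in dependence on $\kappa$. The constants in Steps 1–5 do not depend on $\kappa$. Put

$$
\ell=\max\{\nu^{1/3},\eta^{1/4}\},\qquad t=\eta^{1/2}/\ell.
$$

Then $t\le\ell\le1$, $\nu\le\ell^3$ and $\eta^{1/2}\le t\le\eta^{1/4}$. By (1), $a^2\le\eta^{1+2/\alpha}\le4a^2$. In particular $b\le a\le\eta^{3/2}$.

On the disc, $S_1e^{in\theta}=I_n(r)e^{in\theta}/I_n'(1)$. The power series of $I_n$ shows that $I_n(r)\le r^{|n|}I_n(1)$ and $I_n'(1)\ge|n|I_n(1)$. Hence $Kw:=(S_2S_1w)|_\Gamma$ is a Fourier multiplier of size $O(\langle n\rangle^{-3})$. By (3), the trace $k_t$ of $S_2\delta_{(t,0)}$ is even, and

$$
k_t(\theta)=\frac1{2\pi}\sum_n\frac{I_n(t)}{I_n'(1)}e^{in\theta}=k_0+c_1t\cos\theta+O(t^2)\quad\text{in }C^2(\mathbb T),\tag{17}
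$$

where $k_0$ and $c_1$ are positive constants.

*Step 1: The controls.* Fix smooth even functions $w_1,w_2\ge0$ of integral one, supported in $\{|s|\le1/4\}$ and $\{2\le|s|\le3\}$, respectively. For $|\theta|\le\pi$ set

$$
u_\varepsilon=\frac{\kappa t-\eta}{\ell}\,w_1(\theta/\ell),\qquad\bar u=\frac{\kappa t}{\ell}\,w_2(\theta/\ell),\qquad w=u_\varepsilon-\bar u.
$$

Both controls take values in $[0,1/2]$. Since $w_1-w_2$ is even and has mean zero,

$$
|\hat w(n)|\le C\kappa t\min\{(n\ell)^2,(n\ell)^{-2}\}+C\eta\min\{1,(n\ell)^{-2}\}.
$$

We sum the Fourier series and use $\int w=-\eta$. The terms coming from the second summand are absorbed for small $\eta$, and we obtain

$$
|(Kw)''|\le C\kappa t,\qquad(S_1w)(0)=-k_0\eta,\qquad|\nabla S_1w|\le C\kappa t\ell^2\ \text{ in }\Omega'.\tag{18}
$$

*Step 2: The multipliers.* Let $(v,h)$ belong to the set
$$\mathcal C=\{v\in L^2(\Omega):\|v\|\le1\}\times[k_0\eta/2,\,2k_0\eta].$$
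This pair will be fixed in Step 4.

Choose a smooth function $\mu_1\ge0$ that is radial about $x_1=(t,0)$ and supported in $\{|x-x_1|\le t/2\}$. We normalize it by $\int\mu_1I_0(|x-x_1|)=1$ and require $\mu_1\le Ct^{-2}$ and $|\nabla\mu_1|\le Ct^{-3}$. Define

$$
\mu_0=a^{-2}h\,(1-\eta^{-1/\alpha}|x|)_+,\qquad\mu_\varepsilon=\mu_0+\mu_1,\qquad m_0=\int\mu_0I_0(|x|)\,dx.
$$

The two supports are disjoint. Furthermore,

$$
m_0+\|\mu_\varepsilon\|_{L^1}\le C,\qquad a^2\|\mu_\varepsilon\|_{L^\infty}\le C\eta,\qquad\|a\mu_\varepsilon\|\le C\eta^{1/2}.\tag{19}
$$

The function $e=b(S_2S_2v)|_\Gamma$ satisfies $\|e\|_{C^2}\le C\eta^{3/2}$. Put

$$
z=Kw+e-k_t+mk_0,\qquad\bar\mu=(m+m_0)\delta_0,
$$

where the number $m$ is chosen so that $z(\ell)=0$. Then $m=1+O(t)$, and hence $\bar\mu\ge0$.

*Step 3: The switching functions.* Put $\sigma=z+\nu w$. By evenness, (17), (18) and $\nu\le\ell^3$,

$$
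\sigma(\theta)=c_1t(\cos\ell-\cos\theta)+O\big(\kappa t(\theta^2+\ell^2)\big),\qquad|\sigma^{(j)}(\theta)|\le Ct(\ell+|\theta|)^{2-j}\quad(j\le2).
$$

For small $\kappa$ it follows that $\sigma\le0$ for $|\theta|\le\ell/2$ and $\sigma\ge0$ for $3\ell/2\le|\theta|\le\pi$. In between, $|\sigma|\le Bt\ell^2$ with a fixed constant $B$.

Fix smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ as follows:

- $\chi_1=1$ for $|s|\le1/2$, and $\chi_1=0$ for $|s|\ge3/2$;
- $\chi_2=1$ for $1/2\le|s|\le3/2$, and $\chi_2=0$ for $|s|\le1/4$ and for $|s|\ge2$.

Define

$$
\bar s=-\chi_1(\theta/\ell)\,\sigma+Bt\ell^2\chi_2(\theta/\ell),\qquad s_\varepsilon=\bar s+\sigma.
$$

Checking the three ranges of $\theta$ gives

$$
\bar s\ge0,\qquad s_\varepsilon\ge0,\qquad\bar s\,\bar u=s_\varepsilon u_\varepsilon=0.\tag{20}
$$

The function $g=s_\varepsilon-\nu u_\varepsilon+k_t+m_0k_0$ is bounded in $C^2(\mathbb T)$. Let $\chi_0(r)$ be a fixed cutoff that vanishes for $r\le3/4$ and equals one near $r=1$. Put

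$$
F=(-\Delta+1)\big(\chi_0(r)g(\theta)\big),\qquad p_\varepsilon=S_2(F-\mu_\varepsilon)=\chi_0g-S_2\mu_\varepsilon.
$$

Then $\|F\|_{L^\infty}+\|p_\varepsilon\|\le C$. By (4), $p_\varepsilon+\nu u_\varepsilon=s_\varepsilon$ on $\Gamma$.

*Step 4: The virtual control.* Consider the map

$$
(v,h)\mapsto\big(a\mu_\varepsilon-bp_\varepsilon,\ \ k_0\eta-b(S_2v)(0)+ab\,p_\varepsilon(0)\big).
$$

By (19), its first component has norm $O(\eta^{1/2})$, and its second equals $k_0\eta+O(\eta^{3/2})$. So it maps $\mathcal C$ into itself. It is continuous. It is also compact, because for fixed parameters the first component stays bounded in $H^1(\Omega)$. Schauder's theorem provides a fixed point $(v_\varepsilon,h)$, which we use from now on.

*Step 5: The data.* Put $\bar y=S_1\bar u$ and $y_\varepsilon=S_1u_\varepsilon+bS_2v_\varepsilon$, and define

$$
y_d=y_\varepsilon-F,\qquad y_c=\min\{\bar y,\ y_\varepsilon+av_\varepsilon\}.
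$$

Both state constraints hold, and (6) is satisfied by (20). For $\bar p=S_2(\bar y-y_d-\bar\mu)$, formula (4) gives $(p_\varepsilon-\bar p)|_\Gamma=z$. Hence $\bar p+\nu\bar u=\bar s$, and (5) is satisfied too.

It remains to check complementarity. In $\Omega'$ we have

$$
D:=y_\varepsilon+av_\varepsilon-\bar y=a^2\mu_0+D_0,\qquad D_0=S_1w+S_2(bv_\varepsilon+ab\mu_\varepsilon)+a^2\mu_1.
$$

The fixed point equation for $h$ says that $D(0)=0$. Thus $y_c=\bar y$ on the support of $\bar\mu$.

By (19), $\|bv_\varepsilon+ab\mu_\varepsilon\|_{L^\infty}\le C\eta$. Together with (18), this shows that $D_0$ has Lipschitz constant at most one. The cone $a^2\mu_0$ has slope $h\eta^{-1/\alpha}\ge1$, so $D\le0$ on the support of $\mu_0$. On the support of $\mu_1$, (18) and $t^2\ell^2=\eta$ give
$$D\le-k_0\eta+C\kappa\eta+C\eta^{3/2}\le0.$$
Thus $y_c=y_\varepsilon+av_\varepsilon$ on the support of $\mu_\varepsilon$. The constructed controls therefore solve (P) and $(\mathrm P_\varepsilon)$.

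The function $y_d$ is uniformly bounded. The Hölder seminorm of $a^2\mu_0$ is at most $h/\eta\le2k_0$, so $y_c=\bar y+\min\{D,0\}$ is uniformly bounded in $C^{0,\alpha}$. For $\hat u=1$ we have $\hat y-y_c\ge\frac12S_11$, which gives Assumption 1 with a fixed $\tau$. Finally,

$$
\|w\|_{L^2(\Gamma)}^2\ge\|\bar u\|_{L^2(\Gamma)}^2=c\kappa^2\eta\,\ell^{-3}=c\kappa^2\min\{\eta/\nu,\ \eta^{1/4}\}.
$$

Moreover, $w\ge0$ for $|\theta|\le\ell$ and $w\le0$ on the complementary arc. ■

### 4.2. Loss of convergence below $C^{1,1}$

In the second example the data are fixed. The mechanism is (9): where the adjoint state vanishes, $\rho y_\varepsilon$ agrees with an $H^1$ function. If $\rho$ is rough, the state must vanish there as well.

**Theorem 3** *Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a simply connected $C^1$ domain $\Omega\ni0$, whose normal has modulus of continuity $O(\omega)$, with the following property. Let $\Omega'\subset\subset\Omega$ be a disc centred at $0$, and let*

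$$
y_d=-\mathbf 1_{\Omega'},\qquad y_c(x)=-|x|,\qquad u_a=-1,\qquad u_b=1.
$$

*Then Assumption 1 holds, and $\bar u=0$ for every $\nu\ge0$. There are $c,a_0>0$ such that, whenever $0<a\le a_0$ and $0\le b\le a$:*

1. *for $\nu=0$, we have $|u_\varepsilon|=1$ on a subset of $\Gamma$ of length at least $c$;*
2. *for all sufficiently small $\nu>0$, depending on $a$ and $b$, we have $\|\bar u-u_\varepsilon\|_{L^2(\Gamma)}^2\ge c/2$.*

*Proof. Step 1: The domain.* Choose powers of two $n_1<n_2<\dots$ so large that

$$
\sum_{j\ge1}j!\left(n_j^{-1/5}+\frac{2/n_j}{\omega(2/n_j)}\right)\le1,
$$

and put

$$
\Psi(\zeta)=\exp\Big(\sum_{j\ge1}\frac{j!}{n_j}\zeta^{n_j}\Big),\qquad\Phi(\zeta)=\int_0^\zeta\Psi,\qquad\Omega=\Phi(\mathbb D).
$$

Since $|\log\Psi|\le1$, the real part of $\Phi'$ has a positive lower bound. Hence $\Phi$ is a $C^1$ diffeomorphism of $\bar{\mathbb D}$ onto $\bar\Omega$.

Concavity and monotonicity give $\min\{s,s'\}\le\omega(s)s'/\omega(s')$. The modulus of continuity of $\log\Psi$ on $\mathbb T$ is therefore at most $\sum_jj!\min\{s,2/n_j\}\le\omega(s)$. This proves the assertion about the normal.

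On $\mathbb T$ we have $\rho=e^{2\beta}$ with $\beta=\sum_jj!\,n_j^{-1}\cos n_j\theta$. The functions $\Psi$ and $e^{\pm\beta}$ belong to the algebra $\mathcal A^{4/5}$. Thus all parts of Lemma 2 apply.

The function $\beta$ does not agree with any $g\in H^1(\mathbb T)$ on a set $X$ of positive measure. Indeed, for $s=\pi/n_k$ the terms with $j>k$ are $s$-periodic, and $\sum_{j<k}j!=o(k!)$. Hence

$$
\frac{\beta(\theta+s)-\beta(\theta)}{k!\,s}=-\frac2\pi\cos n_k\theta+o(1)\qquad\text{uniformly as }k\to\infty.
$$

On $X\cap(X-s)$, the $L^2$ norm of the left side would be at most $\|g'\|_{L^2}/k!\to0$. But the integral of $\cos^2n_k\theta$ over this set tends to $|X|/2>0$.

*Step 2: The solution of (P).* Assumption 1 holds with $\hat u=1$, and $u=0$ is feasible. Let $m_0=\int_{\Omega'}I_0(|x|)\,dx$. Every feasible state satisfies $-(y_d,y)=m_0y(0)\ge0$ by the mean value formula. Hence $J(y,u)\ge J(0,0)$, and $\bar u=0$.

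Now let $\nu=0$, and put

$$
Y=y_\varepsilon|_{\mathbb T},\qquad z=p_\varepsilon|_{\mathbb T},\qquad E=\{z=0\},\qquad t=\|Y\|_0+a.
$$

By (6), $u_\varepsilon=-\operatorname{sign}z$ outside $E$. We have to bound $|\mathbb T\setminus E|$ from below, so we may assume that $E$ is nonempty.

*Step 3: The state vanishes on $E$.* By (8), $Y\in H^1$, and $H^2$-regularity gives $z\in H^{3/2}$. In $R$ we have $-\Delta p_\varepsilon=\rho q$ with $q=y_\varepsilon-p_\varepsilon$. Thus (9) yields
$$f:=2z''+\rho(Y-z)\in H^1(\mathbb T).$$
In particular $z\in C^2$. Since $z''=0$ a.e. on $E$, we get $e^{2\beta}Y=f$ a.e. on $E$.

Suppose that $|Y|\ge s>0$ on a subset of $E$ of positive measure. Almost everywhere on this subset, $\beta$ would agree with the $H^1$ function
$$\tfrac12\log\max\{|f|,e^{-2}s\}-\tfrac12\log\max\{|Y|,s\}.$$
This contradicts Step 1. Therefore $Y=0$ a.e. on $E$.

*Step 4: The multiplier.* Subtract the harmonic extension of $Y$ from $y_\varepsilon$ and apply $H^2$-regularity for the Dirichlet problem in $\mathbb D$. Since $b\|v_\varepsilon\|\le Ca$, we obtain
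$$\|y_\varepsilon\|+\|y_\varepsilon\|_{L^\infty(\Omega')}\le Ct.$$

Where $\mu_\varepsilon>0$, complementarity and (6) give $a^2\mu_\varepsilon=y_c-y_\varepsilon+abp_\varepsilon$. Since $p_\varepsilon\le S_2(y_\varepsilon-y_d)\le C$, it follows that
$$a^2\mu_\varepsilon\le(Ct-|x|)_+.$$

Let $m=\int\mu_\varepsilon$, which is bounded by Lemma 1. The Neumann Green function is Lipschitz in its first variable on $\overline{\Omega'}$, uniformly for the second variable in $\Phi(\bar R)$. By (4), therefore,

$$
p_\varepsilon=S_2y_\varepsilon+h_0-S_2\mu_\varepsilon=(1-m/m_0)h_0+O(t)\qquad\text{uniformly on }\bar R.
$$

We evaluate this at a point of $E$ and use $h_0\ge c>0$. Altogether,

$$
m\le Ct^3/a^2,\qquad|m-m_0|\le Ct,\qquad\|p_\varepsilon\|_{L^\infty(R)}\le Ct.\tag{21}
$$

*Step 5: The state cannot concentrate.* By (21) and $H^2$-regularity, $\|z\|_{3/2}\le Ct$. Hence (8) and (10) give

$$
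u_\varepsilon=e^{-\beta}(\Lambda Y+f_1),\qquad2z''=-e^{2\beta}Y+f_2,\qquad\|f_1\|_0+\|f_2\|_{1/2}\le Ct.
$$

Since $z''=0$ a.e. on $E$,
$$\int_{\mathbb T}u_\varepsilon z''\,d\theta=-\int_{\mathbb T}\operatorname{sign}(z)\,z''\,d\theta\ge0.$$
This is Kato's inequality. It follows by approximating the sign function with smooth increasing functions and integrating by parts. Inserting the two representations, we find

$$
\int_{\mathbb T}e^\beta Y\,\Lambda Y\,d\theta\le Ct\,(\|Y\|_{1/2}+t).
$$

The commutator of $\Lambda^{1/2}$ with $e^\beta\in\mathcal A^{1/2}$ is bounded on $L^2$, because $\big||n+k|^{1/2}-|k|^{1/2}\big|\le|n|^{1/2}$. So the left side is at least $c\|\Lambda^{1/2}Y\|_0^2-Ct\|Y\|_{1/2}$. It follows that $\|Y\|_{1/2}\le Ct$. Step 3 and the embedding $H^{1/2}\subset L^4$ now yield

$$
\|Y\|_0\le C\,|\mathbb T\setminus E|^{1/4}\,(\|Y\|_0+a).
$$

If $C|\mathbb T\setminus E|^{1/4}\le1/2$, then $t\le2a$, and (21) gives $m_0\le Ca$. This is impossible for small $a$, which proves the first assertion.

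For fixed $a,b$ and $\nu\downarrow0$, the solutions of $(\mathrm P_\varepsilon)$ form a bounded minimizing family for the problem with $\nu=0$. They converge weakly to its unique solution. The second assertion follows from weak lower semicontinuity of the norm. ■

**Remark 1** The positive distance between $\Omega'$ and $\Gamma$ cannot be omitted from Theorem 1 either. Let $\Omega'=\Omega=\mathbb D$, $\nu=b=0$, $y_c=0$ and $u_b=-u_a=1$, and put
$$y_d=-S_1(1+k\cos k\theta),\qquad k=\lfloor a^{-2}\rfloor.$$
Since $S_11>1$ and $|S_1(k\cos k\theta)|\le1$, we have $-C\le y_d\le0$, and so $\bar u=0$. After elimination of $v$, the regularized integrand is minimized pointwise by $y=a^2y_d/(1+a^2)$. This state belongs to the admissible control $u_\varepsilon=-a^2(1+k\cos k\theta)/(1+a^2)$, whose squared norm tends to $\pi$ as $a\to0$.

We close with the limits of these results. On $C^{1,1}$ domains, the control estimate in (2) is sharp for $\nu\ge\eta^{3/4}$ and $\phi\le\xi$, and it can be improved for $\nu=o(\eta^{1-\gamma})$. Whether Theorem 1 holds with $\gamma=1/4$ remains open. By Corollary 1, a counterexample would need errors with an unbounded number of sign changes. The data in Theorem 2 depend on the parameters, whereas those in Theorem 3 do not. Our proofs use conformal maps and do not cover three-dimensional domains.
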